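# Beyond Sparse Cholesky: Subquadratic Storage and Solves for Polynomially Conditioned Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale inverse covariance estimation solves many linear systems with one sparse $p\times p$ matrix. A Cholesky factor can have $\Omega(p^2)$ entries in every ordering, and conjugate gradient slows down as the condition number grows. We give a factorization that avoids both difficulties. Suppose the matrix has $O(p)$ nonzeros of $O(\log p)$ bits each, in any pattern, and that its condition number and the inverse of the target accuracy are polynomial in $p$. A randomized algorithm factors it in $p^{2+o(1)}$ bit operations and $p^{3/2+o(1)}$ bits of memory. Every subsequent system is then solved in $p^{3/2+o(1)}$ bit operations. The factor is not triangular: its main part is a reduced basis of an integer lattice of dimension about $\sqrt p$.

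As a consequence, box-constrained convex quadratic programs with the same sparsity and bit length can be solved to inverse polynomial accuracy in $p^{9/4+o(1)}$ bit operations and $p^{3/2+o(1)}$ memory. This includes linear programs over a box, with the equalities satisfied to the same accuracy. Fast matrix multiplication is not used.

## 1 Introduction

Given the sample covariance $S$ of $p$ Gaussian variables, the $\ell_1$-regularized maximum likelihood estimator of the inverse covariance is

$$\arg\min_{X\succ0}\ \{-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1\}.\tag{1}$$

The derivatives of this objective involve $W=X^{-1}$, which is usually dense even when $X$ is sparse. The BigQUIC algorithm of Hsieh et al. [1] reaches a million variables by recomputing columns of $W$ with conjugate gradient (CG) whenever they are needed. These solves dominate its running time. Repeated solves are normally made cheap by factoring the matrix once. However, Section 6.4 of [1] reports nearly quadratic growth of the Cholesky factor on random sparse matrices.

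This raises a basic question. *Can every sparse matrix be preprocessed so that both the storage and the cost of each solve are subquadratic, with only polylogarithmic dependence on the condition number?* We show that it can, counting all bit operations.

Small factors are known for special classes, such as matrices with small separators [2] and graph Laplacians [3]. For general sparse matrices over large finite fields, Eberly et al. [4] represent the inverse by two block Krylov matrices and a block Hankel matrix. Their representation can be applied in about $p^{3/2}$ field operations. It is the closest precedent for our method, and we borrow its three-stage layout. It does not give the same bound in finite precision.

Peng and Vempala [5] and Nie [6] analyzed numerical block Krylov solvers, with superquadratic bit complexity. Kelner [7] recently showed that one system with $m$ nonzeros and condition number $\kappa$ can be solved in $mp\log(\kappa/\epsilon)$ bit operations, up to logarithmic factors. To our knowledge, no method with subquadratic storage and subquadratic bit complexity per solve was known for general polynomially conditioned sparse matrices, even with unlimited preprocessing.

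| Method | Preprocessing | Stored between solves | Each solve |
|---|---|---|---|
| Cholesky, worst-case pattern | $p^{\omega}$ | $p^2$ | $p^2$ |
| CG or Chebyshev iteration | none | $p$ | $p\sqrt\kappa$ |
| Kelner [7] | none | $p$ | $p^2$ |
| **Theorem 1** | $p^2$ | $p^{3/2}$ | $p^{3/2}$ |

*Table 1: Bit complexity, up to $p^{o(1)}$ factors, under the assumptions in the abstract. Here $\omega$ is the matrix multiplication exponent.*

Section 2 describes the obstacles, Section 3 presents the algorithm, and Section 4 states the guarantees. Proofs are in the Appendix.

## 2 Difficulties in factoring a general sparse matrix

**Fill-in.** For a large enough constant $c$, almost all graphs with $cp$ edges have $\Omega(p^2)$ fill under every elimination order [2]. A better ordering therefore cannot answer our question.

**Conditioning.** The standard bound for CG is proportional to $\sqrt\kappa$. Storing a few eigenvectors does not repair this, because a constant fraction of the spectrum may be spread over very small values.

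**Precision.** A block Krylov method with $s$ starting vectors takes about $p/s$ steps. Its Hankel matrix is described by about $ps$ numbers. In the known numerical analyses [5, 6], each number needs about $p/s$ words, so the storage returns to $p^2$.

We replace polynomials of degree $p/s$ by integers with about $p/s$ digits. Carrying keeps every digit small. The Hankel system then becomes a closest vector problem in a fixed lattice. An approximation factor exponential in the lattice dimension costs only about $s$ extra digits, which is affordable up to $s\approx\sqrt p$.

## 3 The proposed algorithm

Let $L\ge\log_2p$ be a given integer, and let $X$ be a symmetric integer matrix with

$$2^{-L}I\preceq X\preceq2^LI.\tag{2}$$

The notation $\widetilde O$ hides a factor $p^{o(1)}L^{O(1)}$. A matrix has *product cost* $m\ge p$ if its exact product with a vector of $O(L)$-bit integers takes $\widetilde O(m)$ bit operations. Examples are a matrix $A$ with at most $m$ nonzeros of $O(L)$ bits, and the matrix $A^TA$.

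Unmarked norms are Euclidean or spectral. We write $\|z\|_{\mathbb T}$ for the largest distance from a coordinate of $z$ to the integers.

### 3.1 Solving modulo a power of two

Set

$$M=I+2^{L+3}X,\qquad \mu=2^{3L+4}.\tag{3}$$

Then $M\succeq9I$, and $\mu$ bounds both $\|M\|$ and the absolute row sums of $M$. A solver for $M$ gives a solver for $X$ by iterative refinement.

Since $M\equiv I\pmod 2$, Dixon's lifting [8] needs no inner solve. Let $v=\sum_j2^jv_j$, where the integer vectors $v_j$ have $O(L)$-bit entries. Starting from $\rho_0=0$, compute

$$y_j=(\rho_j+v_j)\bmod2,\qquad \rho_{j+1}=(\rho_j+v_j-My_j)/2.\tag{4}$$

Summing the recurrence gives $M\sum_{j<k}2^jy_j\equiv v\pmod{2^k}$. We denote this solution modulo $2^k$ by $[M^{-1}v]_k$. By induction, $\|\rho_j\|_\infty\le\mu+\max_i\|v_i\|_\infty$. Each digit therefore takes $\widetilde O(m)$ time, and earlier digits need not be kept.

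Lifting gives the real solution whenever that solution is an integer vector with fewer than $k$ bits per entry. Our plan is to mult the right-hand side by a large integer and then perturb it slightly so that this happens.

### 3.2 Sparse probes

Choose a memory parameter $1\le r\le\sqrt p$, and put $d=\lceil p/r\rceil$. For each $t=1,2,4,\ldots$ with $t\le p$, draw

$$s_t=\lceil8t\log_2(p\mu)/d\rceil$$

independent *probes*. Each probe is a sum of $N_t=\lceil4pd/t\rceil$ independent terms $ue_i$, where $i$ is uniform in $\{1,\ldots,p\}$ and $u$ is uniform in $\{0,\ldots,2\mu-1\}$.

Let $U\in\mathbb Z^{p\times s}$ have all the probes as columns. Then $s=O(rL)$, the entries have $O(L)$ bits, and the number of nonzeros is at most

$$\sum_ts_t\min(p,N_t)=O(pL\log p).$$

Mixing densities in this way is familiar from sparse preconditioners over finite fields [9]. The property needed here is Diophantine, and is proved in Lemma 2.

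### 3.3 The lattice

Section 6.1.3 defines a positive integer $\sigma$ and a power of two $\Delta$, each with $\widetilde O(p/r)$ bits. Put

$$K=\Delta^7,\qquad 2^k=\Delta^{14},\qquad C=U^T[M^{-1}U]_k\bmod2^k,$$

and define

$$\mathcal L=\{(Kc,\ Cc+2^kz):c,z\in\mathbb Z^s\}.\tag{5}$$

This lattice does not depend on the right-hand side. We reduce it once and then find nearby lattice points by Babai's rounding [10]. Lattices have been used before to reconstruct a rational vector from its residues [11].

### 3.4 Summary of the algorithm

**Algorithm 1: Factor**

1. Draw $U$ and compute $\sigma$.
2. Compute $C$ by lifting the columns of $U$.
3. Compute a reduced basis $B$ of $\mathcal L$, using Theorem 2 below.
4. Store $U$, $\sigma$, $B$ and $K2^kB^{-1}$. The last matrix is integral because $K2^k\mathbb Z^{2s}\subseteq\mathcal L$.

**Algorithm 2: Approximate $M^{-1}b$, for $b\in\mathbb Z^p$ with $\|b\|\le8p^2$**

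1. Form $\mathbf t=(0,\ \sigma K\,U^T[M^{-1}b]_k\bmod2^k)$.
2. Write $\mathbf t-B\lfloor B^{-1}\mathbf t\rceil=(-Kc,a)$, where $\lfloor\cdot\rceil$ rounds each coordinate to a nearest integer.
3. Lift $y=M^{-1}(\sigma^2Kb-\sigma Uc)$, keeping $O(L)$ leading bit positions.
4. Return $y/(\sigma^2K)$, rounded to $O(L)$ bits.

## 4 Complexity analysis

Memory bounds exclude the space used to store and apply the input matrix. For a sparse matrix that space is $\widetilde O(m)$.

**Theorem 1.** *Let $X$ be a symmetric integer matrix satisfying (2), with product cost $m$, and let $1\le r\le\sqrt p$. Algorithm 1 takes $\widetilde O(mp)$ bit operations and $\widetilde O(pr)$ bits of memory. With probability at least $1-2^{-L}$, its output has the following property. For every vector $b$ of $O(L)$-bit integers, a deterministic procedure finds $\hat x$ with*

$$\|\hat x-X^{-1}b\|\le2^{-L}\|X^{-1}b\|$$

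*in $\widetilde O(mp/r)$ bit operations and $\widetilde O(pr)$ bits of memory.*

Real matrices are covered by scaling and rounding to $O(L)$ bits. Nonsymmetric systems are covered by taking $X=A^TA$.

At $r=1$ we recover the dependence on $m$ and $p$ in [7], up to $p^{o(1)}$ and with a worse dependence on $L$. We claim no novelty for that endpoint, and no priority for the shift (3). At $r=\sqrt p$, factoring costs about as much as one such solve, and every later solve is faster by a factor of about $\sqrt p$.

The factoring time relies on fast lattice reduction. For a basis $B$ with columns $B_i$, let $B_i^\dagger$ be the rows of $B^{-1}$, and define

$$\gamma(B)=\sum_i\|B_i\|\,\|B_i^\dagger\|.$$

**Theorem 2.** *Let an $n\times n$ integer basis have singular values in $[2^{-\beta},2^\beta]$, where $\beta\ge n$. A basis $B$ of the same lattice, with $\log\gamma(B)\le n\beta^{o(1)}$ and singular values $2^{\pm O(\beta)}$, can be found deterministically in $n^3\beta^{1+o(1)}$ bit operations and $n^2\beta^{1+o(1)}$ bits of memory.*

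The recursion in the proof follows Neumaier and Stehlé [12], whose guarantee concerns the first basis vector. Faster variants have heuristic analyses [13]. We need a bound involving every basis vector, and so we give a proof.

Theorem 1 also accelerates problems in which the matrix changes slowly.

**Theorem 3.** *Let $q(x)=\frac12x^THx+f^Tx$, where $H\succeq0$ and $f$ are integral, $\|H\|,\|f\|\le2^L$, and $H$ has product cost $m$. With probability at least $1-2^{-L}$, one can minimize $q$ over $[-1,1]^p$ to additive error $2^{-L}$ in $\widetilde O(mp^{5/4})$ bit operations and $\widetilde O(p^{3/2})$ bits of memory.*

*The same bounds hold for a feasible linear program $\min\{c^Tx:Ax=b,\ x\in[-1,1]^p\}$ with $m\ge p$ nonzeros and $L$-bit integer data. In that case the output lies in the box and satisfies $c^Tx\le\mathrm{OPT}+2^{-L}$ and $\|Ax-b\|\le2^{-L}$.*

For $m=O(p)$ and $L=O(\log p)$ the time is $p^{9/4+o(1)}$. When the number of constraints is proportional to $p$, the general algorithms of [14] maintain a dense inverse. Their running time bounds are at least $p^\omega$, which is $p^{2.372}$ with the exponent of [15]. Applying [7] at every interior point step gives $p^{5/2}$.

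## 5 Consequences and limitations

For problem (1), Theorem 1 bounds the cost of the operation that dominates BigQUIC. If an iterate satisfies (2) after scaling and has $m$ nonzeros, each column of $W$ costs $\widetilde O(m\sqrt p)$ after factoring. A pass over all columns costs $\widetilde O(mp^{3/2})$ and uses $\widetilde O(m+p^{3/2})$ memory. The bound per column improves on the CG bound when $\kappa$ exceeds $p$ by a polynomial factor.

We do not bound the number of Newton iterations for (1). The results are asymptotic, the hidden factors are large, and we report no experiments. We also do not know whether the exponent $3/2$ is optimal.

## 6 Appendix

We first record how $\gamma(B)$ is used.

**Lemma 1.** *Let $B$ be a basis of a full-rank lattice.*

*(a) For every $\mathbf t$, the norm of $\mathbf t-B\lfloor B^{-1}\mathbf t\rceil$ is at most $\gamma(B)$ times the distance from $\mathbf t$ to the lattice.*

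*(b) Every lattice vector $v$ is an integer combination of basis vectors of length at most $\gamma(B)\|v\|$.*

*Proof.* In (a), the coefficient of $B_i$ has absolute value $\|B_i^\dagger\mathbf t\|_{\mathbb T}$. This is at most $\|B_i^\dagger\|\|\mathbf t-v\|$ for every lattice vector $v$. In (b), a nonzero coefficient of $B_i$ gives $1\le\|B_i^\dagger\|\|v\|$. ∎

### 6.1 Proof of Theorem 1

We may assume that $p$ is large and $L\le p$. Otherwise dense elimination costs $L^{O(1)}$, and we use it instead.

#### 6.1.1 Background

Let $\Gamma=M^{-1}\mathbb Z^p/\mathbb Z^p$. Since $M$ is symmetric, the maps $v\mapsto\xi^Tv\bmod1$, for $\xi\in\Gamma$, are the characters of $\mathbb Z^p/M\mathbb Z^p$. Hence

$$\Gamma_0=\{\xi\in\Gamma:U^T\xi\in\mathbb Z^s\}$$

is the character group of $\mathcal R=\mathbb Z^p/(M\mathbb Z^p+U\mathbb Z^s)$. The groups $\Gamma_0$ and $\mathcal R$ thus have the same exponent, which we call $\sigma_0$.

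If $\xi\in\Gamma$ is nonzero, take its representative in $[-\frac12,\frac12)^p$. Then $M\xi$ is a nonzero integer vector, so

$$\|\xi\|_{\mathbb T}\ge1/\mu.\tag{6}$$

**Definition 1.** *Let $Q=2^d$. The weight $\operatorname{wt}(\xi)$ of $\xi\in\Gamma$ is the number of indices $i$ with $\|\xi_i\|_{\mathbb T}\ge1/(2\mu)$. A nonzero $\xi$ is stable if $\operatorname{wt}(q\xi)\ge\operatorname{wt}(\xi)/2$ for all integers $1\le q<Q$.*

By (6), only zero has weight zero. Divide $\mathbb R/\mathbb Z$ into $\mu$ equal half-open intervals. For a given $\xi$, record the indices counted by its weight, together with the interval containing each of those coordinates. Two elements with the same record differ by less than $1/\mu$ in every coordinate, so they are equal by (6). Consequently

$$\#\{\xi\in\Gamma:\operatorname{wt}(\xi)<2t\}\le(p\mu)^{2t}.\tag{7}$$

#### 6.1.2 Properties of the probes

Put $\nu=\lfloor\log_2p\rfloor+1$ and $D=(\nu+1)d+1$.

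**Lemma 2.** *With probability at least $1-2^{-L-1}$, both of the following hold: $\sigma_0<2^D$, and every $\xi\in\Gamma$ with $\|U^T\xi\|_{\mathbb T}\le2^{-D}$ belongs to $\Gamma_0$.*

*Proof.* Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. If $\|x\|_{\mathbb T}\ge1/(2\mu)$ and $u$ is uniform in $\{0,\ldots,2\mu-1\}$, then

$$|\mathbb E\,\mathrm e(ux)|\le\frac1{2\mu|\sin\pi x|}\le\frac12.$$

Fix a stable $\xi$ with weight in $[t,2t)$, and let $\mathbf u$ be a probe at scale $t$. Its $N_t$ terms are independent. For $1\le q<Q$ we therefore have

$$|\mathbb E\,\mathrm e(q\mathbf u^T\xi)|\le\Big(1-\frac{\operatorname{wt}(q\xi)}{2p}\Big)^{N_t}\le\exp\Big(-\frac{tN_t}{4p}\Big)\le\frac1Q.$$

The Fejér kernel

$$\sum_{|q|<Q}\Big(1-\frac{|q|}Q\Big)\mathrm e(qx)=\frac1Q\Big(\frac{\sin\pi Qx}{\sin\pi x}\Big)^2$$

is nonnegative, and it is at least $Q/3$ when $\|x\|_{\mathbb T}\le1/(2Q)$. Its expectation at $x=\mathbf u^T\xi$ is at most $2$. Thus

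$$\Pr\big[\|\mathbf u^T\xi\|_{\mathbb T}\le1/(2Q)\big]\le6/Q\le2^{-d/2}.$$

This event holds for all $s_t$ probes at scale $t$ with probability at most $(p\mu)^{-4t}$. By (7) and a union bound, except with probability $\sum_t(p\mu)^{-2t}\le2^{-L-1}$,

$$\|U^T\xi\|_{\mathbb T}>1/(2Q)\quad\text{for every stable }\xi.\tag{8}$$

Assume (8), and suppose $\|U^T\xi\|_{\mathbb T}\le2^{-D}$. As long as the current element is nonzero and unstable, multiply it by an integer below $Q$ that reduces its weight to less than half. After at most $\nu$ steps we reach an element $q\xi$, with $1\le q\le Q^\nu$, that is zero or stable. Since

$$\|U^Tq\xi\|_{\mathbb T}\le Q^\nu2^{-D}=1/(2Q),$$

this element must be zero.

The coordinates of $U^T\xi$ are therefore multiples of $1/q$. They are within $2^{-D}<1/q$ of integers, so they are integers, and $\xi\in\Gamma_0$.

The same argument shows that every element of $\Gamma_0$ has order at most $Q^\nu$. A finite abelian group has an element whose order equals its exponent, so $\sigma_0\le Q^\nu<2^D$. ∎

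From now on we assume the conclusion of Lemma 2. The next lemma shows that a suitable perturbation exists.

**Lemma 3.** *For every $v\in\sigma_0\mathbb Z^p$ there is $c\in\mathbb Z^s$ with $\|c\|\le s2^D$ and $v-Uc\in M\mathbb Z^p$.*

*Proof.* Some integer vector $c$ works because $\sigma_0$ annihilates $\mathcal R$. We may shift it by any vector of

$$\Lambda=\{c\in\mathbb Z^s:M^{-1}Uc\in\mathbb Z^p\}.$$

The dual lattice is $\Lambda^*=\mathbb Z^s+U^TM^{-1}\mathbb Z^p$. By Lemma 2, a vector of $\Lambda^*$ of length at most $2^{-D}$ is integral, and hence zero.

Banaszczyk's transference theorem [16] states that the covering radius of an $s$-dimensional lattice, multiplied by the minimum length of a nonzero dual vector, is at most $s/2$. The covering radius of $\Lambda$ is therefore at most $s2^D$. ∎

Conversely, the probes can certify that a solution is integral after multiplication by $\sigma_0$.

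**Lemma 4.** *Let $v\in\mathbb Z^p$ and $a\in\mathbb Z^s$ satisfy*

$$a\equiv U^T[M^{-1}v]_k\pmod{2^k},\qquad \|a\|+\|U\|\|v\|\le2^{k-D}.$$

*Then $\sigma_0M^{-1}v\in\mathbb Z^p$.*

*Proof.* Let $y=[M^{-1}v]_k$ and $\xi=2^{-k}(M^{-1}v-y)$. Since $M\xi=2^{-k}(v-My)$ is integral, $\xi$ represents an element of $\Gamma$. Moreover,

$$U^T\xi=2^{-k}(U^TM^{-1}v-a)+2^{-k}(a-U^Ty).$$

The first term has norm at most $2^{-D}$, because $\|M^{-1}\|\le1$. The second term is integral. Lemma 2 gives $\xi\in\Gamma_0$, so $\sigma_0M^{-1}v=\sigma_0y+2^k\sigma_0\xi$ is integral. ∎

#### 6.1.3 Computing a multiple of $\sigma_0$

Let $\gamma_0\ge2^{2s+1}$ be the bound on $\gamma$ that Theorem 2 gives for all $n\le2s+1$ and $\beta\le p^3$. Then $\log\gamma_0\le sp^{o(1)}$. Section 6.1.5 checks that every lattice we reduce is in this range. Let $\Delta_0$ be the least power of two that is at least

$$\max\{s2^D,\ \|U\|_F,\ 8p^2,\ 2\mu,\ \gamma_0\}.$$

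**Lemma 5.** *With probability at least $1-2^{-L-1}$, the procedure below returns a positive multiple $\sigma$ of $\sigma_0$ with $\sigma\le\Delta_0^{30L}$.*

*Proof.* Set $2^{k_0}=\Delta_0^{14}$. Draw $w$ uniformly from $\{0,1\}^p$, and reduce the lattice

$$\{(c_0,c,a)\in\mathbb Z^{1+2s}:a\equiv U^T[M^{-1}(c_0w-Uc)]_{k_0}\pmod{2^{k_0}}\}.$$

By Lemma 3, it contains a vector with $c_0=\sigma_0$, $\|c\|\le\Delta_0$ and $\|a\|\le2\Delta_0^3$. By Lemma 1(b), some reduced basis vector has $c_0\ne0$ and length at most $\Delta_0^5$. Take such a vector and put $v=c_0w-Uc$, so that $\|v\|\le2\Delta_0^6$. Lemma 4 shows that the least common denominator $\tau$ of the entries of $M^{-1}v$ divides $\sigma_0$.

To find $\tau$, draw $5L$ fresh uniform vectors $g\in\{0,1\}^p$. Each number $g^TM^{-1}v$ has an odd denominator at most $\Delta_0$ and a numerator of magnitude at most $2\Delta_0^8$. Lifting gives its residue modulo $\Delta_0^{14}$, and rational reconstruction by the Euclidean algorithm recovers the fraction. Take the least common multiple of the denominators.

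A uniform binary vector lies in a fixed proper subgroup of $\mathbb Z^p$ with probability at most $1/2$. To see this, flip a coordinate whose unit vector is outside the subgroup. For each prime $\pi\mid\tau$, the condition $g^T(\tau M^{-1}v)\equiv0\pmod\pi$ defines such a subgroup. There are at most $D$ of these primes. We therefore obtain $\tau$ except with probability $D2^{-5L}$.

The integer $|\tau c_0|\le\Delta_0^6$ annihilates $w$ in $\mathcal R$. Repeat the procedure for $5L$ independent vectors $w$, and let $\sigma$ be the product of the resulting integers.

Suppose that all the values $\tau$ are correct but $\sigma_0\nmid\sigma$. Then $\gcd(\sigma,\sigma_0)$ divides $\sigma_0/\pi$ for some prime $\pi\mid\sigma_0$. So $\sigma_0/\pi$ annihilates every sampled $w$ in $\mathcal R$. For each $\pi$ this condition defines a proper subgroup, so the event has probability at most $D2^{-5L}$.

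Since $D\le p^2\le2^{2L}$, the total failure probability is at most $(5L+1)2^{-3L}\le2^{-L-1}$. ∎

Let $\Delta$ be the least power of two that is at least $\max(\Delta_0,\sigma)$.

#### 6.1.4 Correctness of the solver

**Lemma 6.** *Algorithm 2 returns $z$ with $\|z-M^{-1}b\|\le1/\mu$.*

*Proof.* The coset $\mathbf t-\mathcal L$ consists of the vectors $(-Kc,a)$ with $c,a\in\mathbb Z^s$ and

$$a\equiv U^T[M^{-1}(\sigma Kb-Uc)]_k\pmod{2^k}.$$

Apply Lemma 3 to $\sigma Kb$, obtaining $c^*$ with $\|c^*\|\le\Delta$. The vector $a^*=U^TM^{-1}(\sigma Kb-Uc^*)$ is integral and has norm at most $2K\Delta^3$. Hence the coset contains a vector of length at most $K\Delta^4$.

By Lemma 1(a), the vector found in step 2 has length at most $K\Delta^5$. In particular,

$$\|c\|\le\Delta^5,\qquad\|a\|\le\Delta^{12}.$$

For $v=\sigma Kb-Uc$ we have $\|v\|\le\Delta^9+\Delta^6$. Therefore

$$\|a\|+\|U\|\|v\|\le\Delta^{13}\le2^{k-D}.$$

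By Lemma 4, $y=\sigma M^{-1}v$ is an integer vector. Also,

$$\Big\|\frac y{\sigma^2K}-M^{-1}b\Big\|=\frac{\|M^{-1}Uc\|}{\sigma K}\le\frac1\Delta\le\frac1{2\mu}.$$

It follows that $\|y\|_\infty\le9p^2\sigma^2K$. Choose the least $j_1$ with $2^{j_1}\ge20p^2\sigma^2K$. The first $j_1$ digits produced by (4) are then the two's complement representation of $y$. Keeping the top $O(L)$ of these positions and rounding the quotient adds an error of at most $1/(2\mu)$. ∎

To solve with $X$, maintain the exact residual $f$ of the current iterate. If $f\neq0$, scale it by a power of two so that $4p\le\|f\|_\infty<8p$, and round it to an integer vector $b'$. Apply Algorithm 2 to $b'$ and use the correction $2^{L+3}z$. In the scaled units, the new residual is

$$f-(M-I)z=(f-b')+M^{-1}b'+(M-I)(M^{-1}b'-z).$$

Its norm is at most $\sqrt p/2+\|b'\|/9+1\le\|f\|/2$.

We stop once the unscaled residual is at most $2^{-3L}\|b\|$, which takes at most $3L$ rounds. By (2), this gives the accuracy in Theorem 1. All iterates have $O(L)$-bit entries.

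#### 6.1.5 Time analysis

We have $s=O(rL)$ and $D=O((p/r)\log p)$. Since $r\le p/r$, it follows that $k=\widetilde O(p/r)$. More explicitly, $k=O(L(D+L+\log\gamma_0))\le p^{5/2+o(1)}$.

Each lattice above has an evident block triangular basis with singular values $2^{\pm O(k)}$. Theorem 2 therefore applies with $\beta=O(k)\le p^3$.

**Factoring.** Sampling $U$ costs $\widetilde O(pd)$. There are $\widetilde O(s)$ liftings of $O(k)$ digits, with total cost $\widetilde O(skm)=\widetilde O(mp)$. The $O(L)$ lattice reductions and the inversion of $B$ cost $\widetilde O(s^3k)=\widetilde O(pr^2)$. For the inversion, it is enough to work with $O(k)$ bits and round to the integer matrix $K2^kB^{-1}$. The rational reconstructions cost $\widetilde O(k^2)$.

All these costs are $\widetilde O(mp)$, and the memory is $\widetilde O(p+s^2k)=\widetilde O(pr)$. We abort if a failed random choice causes these bounds to be exceeded.

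**Solving.** The two liftings cost $\widetilde O(km)$. Neither stores a full $p\times k$ array of digits:

- In step 1, we accumulate $\sum_j2^jU^Ty_j$ using $s$ carry registers.
- In step 3, we generate $v_j$ from the $j$th bit of $\sigma^2K$ and the $j$th signed bits of $\sigma c$. This takes one sparse product with $U$. The liftings in Lemma 5 are handled in the same way.

Step 2 costs $\widetilde O(s^2k)=\widetilde O(pr)$ with fast integer multiplication. Since $r^2\le p\le m$, the total is $\widetilde O(mp/r)$.

The only random events used are those in Lemmas 2 and 5, and neither involves $b$. This proves Theorem 1. ∎

### 6.2 Proof of Theorem 2

Let $\ell_1,\ldots,\ell_n$ be the natural logarithms of the squared Gram–Schmidt lengths of the current basis. The *drop* of an interval of indices is the maximum of $\ell_i-\ell_j$ over $i\le j$ in that interval.

A call on an interval acts on the corresponding basis vectors, projected orthogonally to the earlier ones. It uses a Gram matrix that approximates the exact one within a spectral factor $1.01$. We justify this precision in Section 6.2.3.

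#### 6.2.1 The recursion

A call on two indices finds a Lagrange-reduced basis, in $\beta^{1+o(1)}$ bit operations [17]. It applies the change only if the approximate squared length of the first vector falls by at least a factor of two. In either case, Hermite's bound in dimension two leaves a drop of at most $3$.

Suppose the change is applied at $(i,i+1)$. The exact value $\ell_i$ decreases, and $\ell_i+\ell_{i+1}$ is preserved. Every nonzero vector in the projected lattice has squared length at least $\min(e^{\ell_i},e^{\ell_{i+1}})$. Both new values therefore lie between the two old values.

These are the only operations that alter the $\ell_i$. By convexity, for every $\theta>0$ and within any enclosing call,

$$\text{prefix sums of }e^{\theta\ell_i}\text{ and suffix sums of }e^{-\theta\ell_i}\text{ never increase.}\tag{9}$$

Also, every $e^{\ell_i}$ stays in $[2^{-2\beta},2^{2\beta}]$.

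Fix $g_0=2^{\lceil\sqrt{\log_2\beta}\rceil+2}$. A call on $n\ge3$ indices divides them into $g$ consecutive blocks:

- If $n\le g_0^2$, it uses $g=n$ blocks of size one.
- Otherwise it uses $g=g_0$ blocks whose sizes differ by at most one.

In both cases, the ratio of any two block sizes is at most $e^{1/g}$. A *sweep* makes one recursive call on each pair of adjacent blocks.

#### 6.2.2 Convergence of the sweeps

**Lemma 7.** *Suppose each recursive call leaves a drop of at most $\eta\ge1$. Then $O(g^2\log^2\beta)$ sweeps leave a drop of $O(g\eta\log\beta)$.*

*Proof.* Fix $0<\theta\le1/(g\eta)$. Let $x_u$ and $y_u$ be the sums of $e^{\theta\ell_i}$ and $e^{-\theta\ell_i}$ over block $u$. Put

$$P_u=x_1+\cdots+x_u,\qquad S_u=y_{u+1}+\cdots+y_g,\qquad \alpha=e^{2/g}<2.$$

Immediately after the call on blocks $u$ and $u+1$,

$$x_u\le\alpha x_{u+1},\qquad y_{u+1}\le\alpha y_u,\qquad x_uy_{u+1}\le6n^2/g^2.\tag{10}$$

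Let $A_0=10^4n^2$. Fix a boundary $j$, and let $P$ and $S$ be the present values of $P_j$ and $S_j$. We claim that if $PS>A_0$, then $200g^2$ sweeps halve $P_jS_j$.

By (10), in every sweep the call at boundary $j$ leaves either $x_j\le P/(32g)$ or $y_{j+1}\le S/(32g)$. Consider a sweep of the first kind that begins with $P_j\ge P/2$. Let $\delta_u\ge0$ be the decrease of $P_u$ during this sweep.

The first inequality in (10) reads $(1+\alpha)P_u\le P_{u-1}+\alpha P_{u+1}$. Combining it with (9), and writing $x_u$ for the values at the start of the sweep, we get

$$x_u\le\alpha x_{u+1}+3\delta_u\quad(u<j),\qquad x_j\le\frac P{32g}+\delta_j.$$

Since $\alpha^g<8$, every $u\le j$ satisfies

$$x_u\le\frac P{4g}+24\sum_{v\le j}\delta_v.$$

Summing over $u\le j$ gives $\sum_{v\le j}\delta_v\ge P/(96g)$.

The sum $\sum_{u\le j}P_u$ starts at no more than $gP$ and never increases. Hence there are at most $96g^2$ such sweeps. By symmetry, at most $96g^2$ sweeps of the second kind begin with $S_j\ge S/2$. Thus $P_j$ or $S_j$ halves within $200g^2$ sweeps, which proves the claim.

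Now suppose that $\ell_i-\ell_{i'}\le\Theta$ whenever $i$ is in an earlier block than $i'$, and that $\Theta\ge2g\eta\ln A_0$. Take $\theta=2\ln A_0/\Theta$. At every boundary,

$$P_jS_j\le n^2e^{\theta\Theta}\le A_0^3.$$

After $O(g^2\log A_0)$ sweeps, all these products are at most $A_0$. We may then replace $\Theta$ by $\Theta/2$. The sweeps do not depend on $\theta$, so the argument can be repeated. Initially $\Theta=O(\beta)$, and $O(\log\beta)$ repetitions suffice.

Finally, the last call touching a block leaves a drop of at most $\eta$ inside that block. ∎

For $n>g_0^2$, a recursive call has size at most $3n/g_0$. The depth is therefore $h=O(\sqrt{\log\beta})$. By Lemma 7, the final drop is at most

$$\eta_*=n\,g_0^{O(1)}(\log\beta)^{O(h)}=n\beta^{o(1)}.$$

#### 6.2.3 Precision and running time

Each call keeps its input Gram matrix $G$ and its accumulated unimodular transformation $Z$ exactly. We maintain the invariant that every input matrix has $O(\beta)$-bit entries and eigenvalues $2^{\pm O(\beta)}$, with constants independent of the depth.

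Before each recursive call, and before returning, compute an approximate factorization $R^T\Lambda R$ of $Z^TGZ$. Here $R$ is unit upper triangular, $\Lambda$ is diagonal, and the relative spectral error is at most $1/(1000n)$, for the original dimension $n$. For a matrix with eigenvalues $2^{\pm O(\beta)}$, the backward error bound for Cholesky factorization [18] shows that $O(\beta)$-bit arithmetic suffices.

Next, back substitution finds a unit upper triangular integer matrix $T$ such that the off-diagonal entries of $RT$ have magnitude at most $1/2$. Its entries have $O(\beta)$ bits, since $T=R^{-1}(RT)$. Replace $Z$ by $ZT$ and $R$ by $RT$. This does not change any $\ell_i$. The recursive call receives $R_J^T\Lambda_JR_J$, formed from the diagonal blocks for its interval $J$.

Relative spectral bounds are preserved by congruence, restriction and Schur complementation. The errors along a branch of the recursion therefore multiply to less than $1.01$. In particular, $\Lambda_{ii}$ is within a factor of two of $e^{\ell_i}$.

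After size reduction, $\|R\|\le n$ and the entries of $R^{-1}$ have magnitude at most $2^n$. So $Z^TGZ$ and the matrix passed down have eigenvalues $2^{\pm O(\beta)}$, with absolute constants. Comparing $Z^TGZ$ with $G$ gives $\|Z\|,\|Z^{-1}\|\le2^{O(\beta)}$. The same holds for the transformation returned by a recursive call. This maintains the invariant and the conditioning needed for the next factorization.

The work between recursive calls is $O(n^3)$ operations on $O(\beta)$-bit numbers. For $n>g_0^2$, the running time satisfies

$$\mathcal T(n)\le O(g_0^3\log^2\beta)\big(\mathcal T(3n/g_0)+n^3\beta^{1+o(1)}\big).$$

For $n\le g_0^2$ it is $\beta^{1+o(1)}$. Hence $\mathcal T(n)=n^3\beta^{1+o(1)}$, and the memory is $n^2\beta^{1+o(1)}$.

The final size-reduced factorization gives

$$\|B_i\|^2\le4n\,e^{\ell_i+\eta_*},\qquad\|B_i^\dagger\|^2\le4n\,4^ne^{\eta_*-\ell_i}.$$

Thus $\gamma(B)\le4n^22^ne^{\eta_*}$, as required. ∎

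### 6.3 Proof of Theorem 3

We combine a short-step barrier method with Karmarkar's partial updating [20]. Let

$$\phi(x)=-\log(1-x^2),\qquad F_t(x)=tq(x)+\sum_i\phi(x_i).$$

Write $x(t)$ for the minimizer of $F_t$, and $\delta_t(x)$ for the Newton decrement. We use three standard facts for self-concordant functions [19], valid when $\delta=\delta_t(x)<1$:

- A full Newton step is feasible and leaves decrement at most $(\delta/(1-\delta))^2$.
- The distance from $x$ to $x(t)$, in the Hessian norm at $x$, is at most $\delta/(1-\delta)$.
- $F_t(x)-F_t(x(t))\le-\delta-\ln(1-\delta)$.

**The path.** Start at $x=0$ and $t=2^{-L-4}$, where $\delta_t\le0.1$. Since $(\phi')^2\le\phi''$ and the Hessian increases with $t$,

$$\delta_{(1+a)t}(x)\le(1+a)\delta_t(x)+a\sqrt p.$$

Choose $a\in[1/(20\sqrt p),1/(10\sqrt p)]$ so that the new $t$ has $O(L)$ bits. The decrement is now at most $0.21$, and one Newton step reduces it below $0.08$.

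The duality gap at $x(t)$ is at most $2p/t$. By the last two facts, every point with $\delta_t\le0.1$ has objective error $O(p/t)$. Thus $O(L\sqrt p)$ steps suffice, and $t\le2^{O(L)}$ throughout.

Stationarity gives $|\phi'(x_i(t))|\le2^{O(L)}$. By the second fact, all iterates stay at distance $2^{-O(L)}$ from the boundary. All Hessians therefore have eigenvalues $2^{\pm O(L)}$, and the decrement is $2^{O(L)}$-Lipschitz near the iterates. It suffices to compute and round each step to error $2^{-cL}$, for a large constant $c$.

**The linear systems.** Each step solves a system with matrix $H+\Lambda$, where $\Lambda_{ii}=\phi''(x_i)/t$. A step $h$ satisfies $\sum_i\phi''(x_i)h_i^2\le0.22^2$. Self-concordance gives

$$|\log\phi''(x_i+h_i)-\log\phi''(x_i)|\le3\sqrt{\phi''(x_i)}\,|h_i|.$$

Including the change in $t$, the vector $(\log\Lambda_{ii})_i$ moves by at most $1$ in Euclidean norm per step.

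Divide the steps into phases of length $\tau=\lceil p^{1/4}\rceil$. At the start of a phase, round $\Lambda$ to a dyadic matrix $\Lambda^0$ with relative error at most $1\%$. Apply Theorem 1 to a suitable integer multiple of $X_0=H+\Lambda^0$, with $r=\sqrt p$ and precision parameter $O(L)$.

Mark coordinate $i$ once the total variation of $\log\Lambda_{ii}$ during the phase exceeds $1/2$. The vector of total variations has norm at most $\tau$. Hence at most $4\tau^2=O(\sqrt p)$ coordinates are marked. When $i$ is marked, compute and store $X_0^{-1}e_i$.

Let $E$ consist of the marked unit vectors. Let $\bar X=X_0+E\Phi E^T$, where the diagonal matrix $\Phi$ brings the marked entries up to date. Then $\bar X$ approximates $H+\Lambda$ within a factor of two, and

$$\bar X^{-1}=X_0^{-1}-X_0^{-1}E\,(I+\Phi E^TX_0^{-1}E)^{-1}\,\Phi E^TX_0^{-1}.$$

The inner matrix has inverse $I-\Phi E^T\bar X^{-1}E$. Both have norm $2^{O(L)}$, so $O(L)$-bit precision suffices to evaluate this formula.

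The inner matrix has order $O(\sqrt p)$, and inverting it costs $\widetilde O(p^{3/2})$ per step. Then $O(L)$ Richardson iterations, preconditioned by $\bar X$, give the Newton direction in time $\widetilde O(m\sqrt p)$.

A phase thus needs one factorization and $\widetilde O(\sqrt p)$ solves, at total cost $\widetilde O(mp)$. There are $O(Lp^{1/4})$ phases. The factor and the stored columns occupy $\widetilde O(p^{3/2})$ bits. Increasing the precision parameter by a constant factor makes the total failure probability at most $2^{-L}$.

**Linear programs.** Apply the result, with precision parameter $O(L)$, to

$$c^Tx+\tfrac\rho2\|Ax-b\|^2.$$

Here $\rho=2^{O(L)}$ is an integer, and $H=\rho A^TA$ has product cost $m$. The minimum over the box is at most $\mathrm{OPT}$. A $2^{-L}$-approximate minimizer therefore satisfies

$$c^Tx\le\mathrm{OPT}+2^{-L},\qquad\|Ax-b\|^2\le2(2\|c\|_1+1)/\rho.$$

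Taking $\rho\ge2^{2L+1}(2\|c\|_1+1)$ completes the proof. ∎
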